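# A Sharp Budget Condition for Multi-Period-Multi-Company Demand Response with Minimum Energy Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Stackelberg game of Alshehri, Liu, Chen and Başar, in which capacity-constrained companies post prices for several periods and consumers buy subject to a budget and a minimum energy need. Their existence and uniqueness theorem uses a demand formula that ignores the need and nonnegativity constraints. We prove existence and uniqueness for two or more companies, with exact demands and unrestricted prices, under one budget condition: each consumer can more than afford his need at the highest price he pays when the market clears without needs. Utilities may be any from a separable family with nondecreasing relative risk aversion below one, which includes the original logarithmic ones. A consumer who cannot afford more than his need buys the cheapest energy, with ties resolved in favor of a deviating company. Alternatively, shortfalls may carry a finite convex penalty. With hard needs, the condition is also necessary for existence in a class of markets with one large company and needs proportional to budgets. For logarithmic utilities, we show that a distributed algorithm converges linearly under the condition. We also show that, without the condition, all sufficiently large replicas of almost every such market have an equilibrium.

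## I. Introduction

Demand response uses prices to steer consumption toward the periods and suppliers that have energy to spare. Consumers can move their purchases, but they have limited budgets and must obtain a minimum amount of energy. Companies may be able to exploit these limits, so it matters whether price competition has a stable outcome in their presence.

A single-period Stackelberg model with several companies was introduced by Maharjan et al. [2]. Alshehri, Liu, Chen and Başar [1], [3] added multiple periods and minimum energy needs. Their main result [1, Theorem 2] asserts that the market-clearing prices form the unique equilibrium, assuming that the demand computed without the energy constraint satisfies that constraint.

This assumption depends on the prices, and the proof uses the same demand formula after a company deviates. The assumption, together with nonnegativity of the formula, is therefore needed at all admissible prices. If all positive prices are admissible, it forces every need to be zero. If it is imposed only at the equilibrium prices, the conclusion is false (Example 1 below).

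The model is a Fisher market with strategic sellers. Dvijotham, Rabani and Schulman [4] prove convergence of best responses for single-good sellers and gross-substitutes CES utilities. Li and Tang [5] show that, for linear utilities, competitive prices form a maximin equilibrium among multi-good sellers, though not necessarily the only one. Perkins and Zhang [6] prove uniqueness of a single competitive electricity price under budgets. These models have no minimum needs. Markets with additional buyer constraints are studied in [7], [8], with price-taking sellers. Such constraints create Giffen behavior, in which demand rises with price [8], [9], so the theory of gross substitutes does not apply.

We keep the energy constraint and let it bind after deviations. Our main result, Theorem 1, strengthens [1, Theorem 2] in three ways:

- The budget condition is checked at one price vector, while companies may choose any positive prices.
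- Demands may be zero, and utilities may be any from a nonparametric separable family (Assumption 1).
- Every feasible deviation by a proper coalition of companies strictly lowers its total revenue.

The key step is that a binding need cannot reduce demand for energy priced below the consumer's budget-to-need ratio. This one-sided inequality replaces gross substitutability. Since prices are unrestricted, we must also say what a consumer does when he cannot afford more than his need. Uniqueness holds under either of two rules, given in Sections III and VIII.

Sections II and III define the game. Section IV contains the main theorem and a converse for a class of markets. For logarithmic utilities, Section V gives a distributed algorithm, and Section VI treats large markets, where needs may bind at equilibrium. Sections VII–IX contain examples, generalizations and conclusions. Proofs are in the Appendix.

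## II. Preliminaries from Game Theory

Leaders $1,\dots,K$ choose actions $p=(p_1,\dots,p_K)$, and the followers choose a response $d$ from a set $\mathcal D(p)$. Each leader has a payoff $\pi_k(p,d)$ and its own constraints on $(p,d)$.

**Definition 1.** A pair $(p,d)$ with $d\in\mathcal D(p)$ is a *Stackelberg equilibrium* if it satisfies the constraints of all leaders, and $\pi_k(q,d')\le\pi_k(p,d)$ whenever $q_{-k}=p_{-k}$, $d'\in\mathcal D(q)$, and $(q,d')$ satisfies the constraints of leader $k$.

For single-valued responses, this is the pure-strategy, open-loop concept of [1]. Otherwise it is the usual optimistic version, in which ties are resolved in favor of the deviating leader.

## III. Formulation of a Mathematical Model

There are $K\ge2$ companies, $T\ge1$ periods and $N\ge1$ consumers. An *offer* is a company-period pair $i=(k,t)$. Let $\mathcal I$ be the set of all $M=KT$ offers, and $\mathcal I_k$ the set of offers of company $k$. Offer $i$ has capacity $G_i>0$ and price $p_i>0$. We write $x^+=\max\{x,0\}$.

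### A. Consumer-Side

Consumer $n$ has a budget $B_n>0$ and a need $E_n\ge0$. Put $B=\sum_nB_n$, and let
$$b_n=B_n/E_n\in(0,\infty]$$
be the highest average price at which he can meet his need. His utility is
$$u_n(d_n)=\sum_{i}\omega_{n,i}\,v_n(d_{n,i}/\omega_{n,i}),\qquad \omega_{n,i}>0 .$$
The following assumption holds throughout.

**Assumption 1.** Each $v_n$ is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with $v_n'>0$. The relative risk aversion $R_n(x)=-xv_n''(x)/v_n'(x)$ is nondecreasing and takes values in $(0,1)$.

This type of condition is familiar from monopolistic competition [10]. It covers $v_n(x)=(\zeta+x)^\beta$ with $\zeta\ge0$ and $0<\beta<1$. With unit weights, it covers the utilities of [1],
$$u_n(d_n)=\gamma_n\sum_i\ln(\zeta_n+d_{n,i}),\qquad\gamma_n,\zeta_n>0.\tag{1}$$

If $\min_ip_i<b_n$, the response of consumer $n$ is the unique solution of
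$$\max_{d_n\ge0}\ u_n(d_n)\quad\text{subject to}\quad\sum_ip_id_{n,i}\le B_n,\quad\sum_id_{n,i}\ge E_n.\tag{2}$$

If $\min_ip_i\ge b_n$, we call him *strained*. He then buys as much energy as he can, and every division of his whole budget among the cheapest offers is a response. For $\min_ip_i>b_n$, problem (2) is infeasible, so this rule completes the model of [1]. For $\min_ip_i=b_n$, it admits every feasible point of (2), and not only the optimal one.

### B. Company-Side

Let $D_i=\sum_nd_{n,i}$. Company $k$ chooses positive prices for its offers to maximize
$$\pi_k=\sum_{i\in\mathcal I_k}p_iD_i\quad\text{subject to}\quad D_i\le G_i\ \text{ for all } i\in\mathcal I_k .$$
A price vector and a response to it form a *clearing pair* if $D_i=G_i$ for all $i$.

## IV. Demand Selection and Revenue Maximization

### A. Consumer-Side Analysis

For $z>0$, let $f_n(z)$ be the maximizer of $v_n(x)-zx$ over $x\ge0$.

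**Lemma 1.**

(a) If consumer $n$ is not strained, there are $\lambda>0$ and $\mu\ge0$ such that $\lambda p_i-\mu>0$ and
$$d_{n,i}=\omega_{n,i}f_n(\lambda p_i-\mu)\quad\text{for all } i,\tag{3}$$
with $\mu=0$ whenever $\sum_id_{n,i}>E_n$.

(b) In that case $s\mapsto sf_n(\lambda s-\mu)$ is nonincreasing, and strictly decreasing while positive.

(c) Every response exhausts every budget. The response correspondence has a closed graph and nonempty, compact, convex values.

Let $d_n^0(p)$ be the *relaxed demand*, that is, the response when $E_n$ is replaced by $0$.

**Lemma 2.** If $p_i<b_n$, then the response to $p$ satisfies $d_{n,i}\ge d^0_{n,i}(p)$.

### B. Company-Side Analysis

We first show that any set of offers can be sold out.

**Lemma 3.** Let $J\subseteq\mathcal I$, fix the prices outside $J$, and let $Q=\prod_{i\in J}[\ell_i,m_i]$ with $0<\ell_i\le m_i$. Suppose that every response to prices $q\in Q$ satisfies $D_i\ge G_i$ if $q_i=\ell_i$, and $D_i\le G_i$ if $q_i=m_i$. Then some $q\in Q$ has a response with $D_i=G_i$ for all $i\in J$. Moreover, such a box $Q$ always exists.

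**Lemma 4.**

(a) The market with all needs set to zero has exactly one clearing pair $(p^*,d^*)$.

(b) In the market with the actual needs, let $q\ne p^*$, and suppose that $\rho=\min_jq_j/p_j^*$ is at most $1$ and is attained at $i$. If $q_i<b_n$ for every $n$ with $d^*_{n,i}>0$, then every response to $q$ has $D_i>G_i$.

For the utilities (1), the vector $p^*$ is determined, together with numbers $w_n^*$, by
$$p_i^*G_i=\sum_n(w_n^*-\zeta_np_i^*)^+,\qquad B_n=\sum_i(w_n^*-\zeta_np_i^*)^+ .\tag{4}$$
If all demands are positive, (4) reduces to the formula of [1], with $Z=\sum_n\zeta_n$:
$$p_i^*=\frac{B}{(G_i+Z)\sum_jG_j/(G_j+Z)}.$$

**Assumption 2.** $E_np_i^*<B_n$ whenever $d^*_{n,i}>0$.

**Theorem 1 (Existence and Uniqueness).** Under Assumptions 1 and 2, with $K\ge2$:

(i) The pair $(p^*,d^*)$ is the unique Stackelberg equilibrium, and it meets every need.

(ii) Suppose that a proper subset of the companies changes its prices from $p^*$. Under every response that respects the capacities of these companies, their total revenue is strictly lower.

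(iii) Both statements remain true if prices are confined to a box containing $p^*$, provided that the upper bound on each $p_i$ is at least $B/G_i$, or that all needs are zero.

**Remark 1.** If the energy constraints can be dropped at all admissible prices, as in [1], the game is the one with zero needs. Part (iii) then recovers [1, Theorem 2] for $K\ge2$ and extends it to demands that are cut off at zero. For $K=1$, revenue equals $B$ at all prices, so uniqueness fails.

**Remark 2.** With unit weights, Lemma 1(b) shows that the most expensive offer at $p^*$ earns at most $B/M$. Hence Assumption 2 holds whenever
$$E_n<\frac{B_n}{B}\,M\min_iG_i\quad\text{for all } n.\tag{5}$$

### C. Necessity of the Budget Condition

**Theorem 2.** Let Assumption 1 hold with unit weights, let $b_n=b$ for all $n$, and let $\sum_nE_n<\sum_iG_i$. Suppose that every offer of companies $2,\dots,K$ has capacity $g$, and every offer of company $1$ has capacity at least $g$. Then a Stackelberg equilibrium exists if and only if Assumption 2 holds.

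This capacity pattern includes every duopoly in which each company spreads its power evenly over time, as in [1, Theorem 3].

**Remark 3.** In Theorem 2, take one consumer with utility (1) and $b=\max_ip_i^*$. His need is $(g+\zeta_1)\sum_iG_i/(G_i+\zeta_1)<M(g+\zeta_1)$, while his purchase at $p^*$ is $\sum_iG_i$, which can be made arbitrarily large. Thus, for every $K\ge2$ and $T\ge1$, Theorem 1 fails if the inequality in Assumption 2 is made weak. Also, no fixed multiplicative margin between purchase and need at $p^*$ guarantees existence.

## V. Distributed Algorithm

Suppose that each company observes only its own demands, and that all prices are updated simultaneously by
$$p_i^{(\tau+1)}=p_i^{(\tau)}\Big(1+\alpha\,\frac{D_i^{(\tau)}-G_i}{G_i}\Big).\tag{6}$$
This is a multiplicative tâtonnement, similar to those in [1], [11]. Here $D^{(\tau)}$ is the aggregate of any exact response, so needs may bind along the way.

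**Theorem 3.** Let the utilities be (1), and let Assumption 2 hold. Choose $\alpha>0$ so that $\alpha\le G_i/(G_i+Z)$ for all $i$, and $p_i^*\le(1-\alpha)b_n$ whenever $d^*_{n,i}>0$. Then, from any positive initial prices,
$$\sum_iG_i\,|p_i^{(\tau)}-p_i^*|\le\Big(2B+\Big|\sum_iG_ip_i^{(0)}-B\Big|\Big)\Big(1-\frac\alpha M\Big)^{\tau}.$$

## VI. Asymptotic Regime

We now drop Assumption 2 and let the number of companies grow. The idea that many competitors can restore a pure price equilibrium appears in [12]. The *$r$-fold market* has $r$ independent copies of each company. It has the same consumers and preference parameters, with budgets $rB_n$ and needs $rE_n$.

**Theorem 4.** Let the utilities be (1).

(i) Let $(\bar p,\bar d)$ be a clearing pair with $\min_i\bar p_i\ne b_n$ for all $n$. For all sufficiently large $r$, its $r$-fold repetition is a Stackelberg equilibrium of the $r$-fold market.

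(ii) For any budgets and preference parameters, such a pair exists for Lebesgue-almost every vector of capacities and needs.

Needs may bind at these equilibria. Some consumers may also be strained, which is unavoidable when total need exceeds total capacity.

## VII. Case Studies

**Example 1 (exploiting a need).** Let $K=2$, $T=N=1$, $G=(5,1)$, $B=8$ and $E=4$, with utility $\ln(1+d_1)+\ln(1+d_2)$. Then $p^*=(1,3)$. The consumer buys $6$ units, so the assumption of [1] holds strictly at $p^*$. Company 1 earns $5$.

Now let company 1 charge $9/5$. The optimality conditions for (2) hold with
$$d=(10/3,\ 2/3),\qquad\lambda=4/13,\qquad\mu=21/65 .$$
Both capacities are respected, and company 1 earns $6$. Thus $p^*$ is not an equilibrium, and no strained consumer is involved.

Near these prices, $d_1=4/(3-p_1)$ rises with $p_1$, and $d_2$ falls. The same consumer satisfies (5) when $G=(5,5)$, so Theorem 1 covers markets that violate gross substitutability.

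**Example 2 (multiple equilibria).** Change the need in Example 1 to $E=6$. For $0\le\theta<1/3$, the prices $(1+\theta,\,3-5\theta)$ clear the market, with $\lambda=1/(6-18\theta)$ and $\mu=4\theta\lambda$. By Theorem 4, any finitely many of them are simultaneously equilibria of all large replicas. Hence uniqueness can also fail without Assumption 2, although the assumption of [1] holds at $p^*$ with equality.

## VIII. Generalizations

The existence claim and part (ii) of Theorem 1 hold under every tie-breaking rule, because their proofs cover every response. Uniqueness does depend on how strained consumers break ties.

To see this, take one consumer with utility (1), $T=1$, $E=5$ and $G=(5,2,2)$, so that (5) holds. If ties are always split equally, the prices $(b,10b,10b)$ form a second equilibrium. Indeed, company 1 earns the whole budget, and a small company that charges at most $b$ receives a demand of at least $9/4$, which exceeds its capacity.

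Ties disappear if a shortfall is costly rather than forbidden. Suppose that consumer $n$ maximizes
$$u_n(d_n)-\psi_n\Big(\big(E_n-\textstyle\sum_id_{n,i}\big)^+\Big)\tag{7}$$
over his budget set, where $\psi_n:[0,\infty)\to\mathbb R$ is convex and nondecreasing.

**Theorem 5.** With the objectives (7), the response to every positive price vector is unique, and Theorem 1 holds under the same assumptions.

## IX. Conclusion and Research Directions

Under Assumptions 1 and 2, the clearing prices of the market without needs form the unique equilibrium among two or more companies, even though needs can bind after a deviation. The budget condition is exact in the markets of Theorem 2. It is not necessary in every market, as Example 2 shows. An exact criterion for arbitrary capacities and consumers remains open, as does the extension to feedback information structures.

## Appendix

We drop the index $n$ when a single consumer is considered.

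### A. Proof of Lemma 1

For $x\ge1$ we have $R(x)\ge R(1)>0$, so $v'(x)\le v'(1)x^{-R(1)}\to0$. Thus $f$ is well defined and continuous. It is the inverse of $v'$ on $(0,v'(0+))$ and is zero elsewhere. Since $(xv')'=(1-R)v'>0$, both $f(z)$ and $zf(z)$ are strictly decreasing while positive.

If the consumer is not strained, buying slightly more than $E$ from a cheapest offer satisfies both constraints in (2) strictly. Hence there are multipliers $\lambda,\mu\ge0$, satisfying complementary slackness, such that the solution maximizes $u(d)-\sum_i(\lambda p_i-\mu)d_i$ over $d\ge0$. As $v$ is strictly increasing, $\lambda p_i-\mu>0$ for all $i$. So $\lambda>0$, the budget is exhausted, and (a) follows.

For (b), put $z=\lambda s-\mu$ and write $sf(z)=(s/z)\cdot zf(z)$. The first factor is positive and nonincreasing in $s$.

In (c), only the closed graph remains to be checked. Where the consumer is not strained, strict feasibility and Berge's theorem give continuity. Every response satisfies $p\cdot d=B_n$ and $\sum_id_i\ge\min\{E,B_n/\min_ip_i\}$. These relations pass to limits. At strained prices, they force $d$ to be supported on the cheapest offers. ∎

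For later use, define
$$S_n(\lambda,p)=\sum_j\omega_{n,j}\,p_jf_n(\lambda p_j).$$
This function is nonincreasing in each $p_j$, and strictly decreasing in $\lambda$ while positive. The relaxed demand is $d^0_{n,i}(p)=\omega_{n,i}f_n(\lambda_n^0(p)p_i)$, where $\lambda_n^0(p)$ is the unique root of $S_n(\lambda,p)=B_n$.

### B. Proof of Lemma 2

The consumer is not strained, so (3) holds. If $\mu=0$, then $d=d^0$. Suppose that $\mu>0$. Then $\sum_jd_j\le E$, and therefore
$$\sum_j(p_j-b)d_j\ge0.\tag{8}$$
Put
$$z_j=\lambda p_j-\mu,\qquad z_0=\lambda b-\mu,\qquad\lambda'=z_0/b,\qquad y_j=\lambda'p_j .$$
Then $z_j-y_j=\mu(p_j-b)/b$. Since $p_i<b$, we have $z_0>z_i>0$. By (8), some purchased offer has price at least $b$, so $z_0<v'(0+)$.

On $(0,v'(0+))$, the elasticity $\eta(z)=-zf'(z)/f(z)=1/R(f(z))$ is nondecreasing and greater than $1$. Let $\eta_0=\eta(z_0)$. For a purchased offer $j$, either $z_0\le y_j\le z_j$ or $z_j\le y_j\le z_0$, and all these points lie in $(0,v'(0+))$. In both cases,
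$$\ln\frac{f(y_j)}{f(z_j)}=\int_{y_j}^{z_j}\frac{\eta(z)}{z}\,dz\ge\eta_0\ln\frac{z_j}{y_j}.$$
Bernoulli's inequality $x^{\eta_0}\ge1+\eta_0(x-1)$ now gives
$$y_jf(y_j)\ge y_jf(z_j)+\eta_0(z_j-y_j)f(z_j).$$
This also holds when $f(z_j)=0$. Multiplying by $\omega_j$, summing, and using (8), we obtain
$$\lambda'S_n(\lambda',p)\ge\lambda'B_n+\frac{\eta_0\mu}{b}\sum_j(p_j-b)d_j\ge\lambda'B_n .$$
Hence $\lambda'\le\lambda^0(p)$. Since $p_i<b$, we get $z_i\le y_i\le\lambda^0(p)p_i$, and so $d_i\ge d_i^0$. ∎

### C. Proof of Lemma 3

Let $X$ be a compact box containing all responses to prices in $Q$, and let $\Pi_Q$ be the projection onto $Q$. By Lemma 1(c) and Kakutani's theorem, the correspondence
$$(q,d)\mapsto\{\Pi_Q(q+(D_i-G_i)_{i\in J})\}\times\mathcal D(q)$$
has a fixed point in $Q\times X$. There, $D_i>G_i$ would force $q_i=m_i$, and $D_i<G_i$ would force $q_i=\ell_i$. Both contradict the hypothesis.

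To construct a box, take $m_i=B/G_i$. This works because no offer earns more than $B$. Take all $\ell_i$ equal to a number $\epsilon>0$ smaller than every $b_n$, every $m_i$ and every fixed price. An offer priced at $\epsilon$ is then cheapest, and nobody is strained. By Lemma 1(b), that offer receives at least the fraction $\omega_{n,i}/\sum_j\omega_{n,j}$ of each budget $B_n$. So $D_i\ge G_i$ when $\epsilon$ is small. ∎

### D. Proof of Lemma 4

We use the classical device of examining the smallest price ratio [13]. By Lemma 3, the market with zero needs has a clearing pair $(p^*,d^*)$. We prove (b) for this pair and then deduce its uniqueness.

Let $\lambda_n^*=\lambda_n^0(p^*)$. Since $q/\rho\ge p^*$,
$$S_n(\lambda_n^*/\rho,q)=\rho\,S_n(\lambda_n^*,q/\rho)\le\rho B_n\le B_n.\tag{9}$$
Hence $\rho\lambda_n^0(q)\le\lambda_n^*$. As $q_i=\rho p_i^*$, this gives $d^0_{n,i}(q)\ge d^*_{n,i}$.

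Some consumer buys a most expensive offer at $p^*$, and by (3) he buys every offer. For him one inequality in (9) is strict: the last if $\rho<1$, and the first if $\rho=1$, because $q\ne p^*$. For him, therefore, $d^0_{n,i}(q)>d^*_{n,i}$.

Lemma 2 applies to every consumer with $d^*_{n,i}>0$. Summing over these consumers gives $D_i>G_i$.

Finally, let $q\neq p^*$ be another clearing vector for zero needs. Then $\sum_jq_jG_j=B=\sum_jp_j^*G_j$, so $\rho\le1$. Applying (b) with all $b_n=\infty$ contradicts clearing. ∎

### E. Proof of Theorem 1

By Assumption 2, every price that consumer $n$ pays in $d^*$ is below $b_n$. Thus he is not strained, $d_n^*$ meets his need, and $d_n^*$ is his unique response to $p^*$. The condition on $b_n$ in Lemma 4(b) now holds automatically, since $q_i\le p_i^*$ there.

*Part (ii).* Let $q\neq p^*$ be the prices after the deviation. Some company keeps its prices, so $\rho\le1$. If $\rho<1$, the minimum is attained at an offer of the coalition, and Lemma 4(b) shows that its capacity is violated. Hence $\rho=1$, and the minimum is attained at every offer outside the coalition. By Lemma 4(b), spending on each such offer exceeds $p_i^*G_i$. Total spending is still $B$, so the coalition earns strictly less.

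*Part (i).* By (ii), the pair $(p^*,d^*)$ is an equilibrium. Let $(p,d)$ be an equilibrium with $p\ne p^*$. All capacities are respected, so Lemma 4(b) gives $p_i>p_i^*$ for every $i$.

Fix a company $k$, hold the other prices at $p_{-k}$, and consider the box $\prod_{i\in\mathcal I_k}[p_i^*,B/G_i]$. Because $K\ge2$, every resulting price vector differs from $p^*$. Lemma 4(b) thus gives $D_i>G_i$ whenever $q_i=p_i^*$. Also, $D_i\le G_i$ whenever $q_i=B/G_i$.

By Lemma 3, company $k$ can sell out at some prices in this box, and these prices satisfy $q_i>p_i^*$. Therefore
$$\pi_k(p,d)>\sum_{i\in\mathcal I_k}p_i^*G_i .$$
Summing over $k$ gives $B>B$, a contradiction.

*Part (iii).* We only need the deviation just constructed to be admissible. It is admissible if the upper bounds are at least $B/G_i$. If all needs are zero, use the box $\prod_{i\in\mathcal I_k}[p_i^*,p_i]$ instead. On it, $\lambda_n^0(q)\ge\lambda_n^0(p)$ for all $n$. So $q_i=p_i$ implies $D_i(q)\le D_i(p)\le G_i$, and Lemma 3 applies again. ∎

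### F. Proof of Theorem 2

Sufficiency is Theorem 1. For necessity, note that at $p^*$ the demand for offer $i$ is $\sum_nf_n(\lambda_n^*p_i^*)$. This is one function of the offer's own price, strictly decreasing while positive. So all offers of capacity $g$ have the same price $p^\dagger=\max_ip_i^*$. If Assumption 2 fails, then $b\le p^\dagger$. Suppose that $(p,d)$ is nevertheless an equilibrium.

Let $H_k=\sum_{i\in\mathcal I_k}G_i$, and let $s_k$ be the lowest price of the rivals of $k$. If $s_k\ge b$, company $k$ can charge $s_k$ in every period. All consumers are then strained, and their purchases can be divided arbitrarily between the offers of $k$ and a rival offer. Thus
$$s_k\ge b\quad\Longrightarrow\quad\pi_k\ge\min\{B,s_kH_k\}.\tag{10}$$

Suppose that $\min_ip_i\ge b$. Then (10) applies to every company. Since $K\ge2$ and $b\sum_kH_k>b\sum_nE_n=B$, total revenue exceeds $B$, which is impossible. Hence $\min_ip_i<b$, and nobody is strained.

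Suppose next that $s_1<b$. Then $\rho=\min_ip_i/p_i^*<b/p^\dagger\le1$, and a minimizing offer has $p_i=\rho p_i^*<b$. By Lemma 4(b), its capacity is violated. Hence $s_1\ge b$, and company 1 has a price below $b$.

Each offer $i$ of company 1 earns at most $s_1G_i$. For $p_i\le s_1$, this follows from its capacity. For $p_i>s_1$, Lemma 1(b) shows that it earns no more than the rival offer priced at $s_1$, hence at most $s_1g$. The bound is strict for the offer priced below $b$. So $\pi_1<s_1H_1$, and (10) gives $\pi_1=B$.

Company 2 therefore earns nothing. But by Lemma 3 it can sell out at positive prices, a contradiction. ∎

### G. Proof of Theorem 3

Write one step as $p_i'=(1-\alpha)p_i+\alpha p_iD_i/G_i>0$. Budgets are exhausted, so each step multiplies $\sum_iG_ip_i-B$ by $1-\alpha$. Let $\rho=\min\{1,\min_jp_j/p_j^*\}$. We claim that
$$p_i'\ge\big(\rho+\alpha(1-\rho)/M\big)p_i^*.\tag{11}$$

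This is immediate if $(1-\alpha)p_i\ge p_i^*$. Otherwise $p_i<b_n$ for all $n$ in $\mathcal N_i=\{n:d^*_{n,i}>0\}$. For these consumers, Lemma 2 gives $p_id_{n,i}\ge w_n-\zeta_np_i$, where $w_n$ solves $\sum_j(w-\zeta_np_j)^+=B_n$.

The left side of this equation is at most $\rho B_n$ at $w=\rho w_n^*$, and its slope is at most $M$. Hence $w_n\ge\rho w_n^*+(1-\rho)B_n/M$.

Let $Z_i=\sum_{n\in\mathcal N_i}\zeta_n$. By (4), $\sum_{n\in\mathcal N_i}w_n^*=(G_i+Z_i)p_i^*$ and $\sum_{n\in\mathcal N_i}B_n\ge p_i^*G_i$. Therefore
$$p_i'\ge\Big(1-\alpha\frac{G_i+Z_i}{G_i}\Big)p_i+\alpha\frac{G_i+Z_i}{G_i}\,\rho p_i^*+\frac{\alpha(1-\rho)}{M}p_i^* .$$
The first coefficient is nonnegative and $p_i\ge\rho p_i^*$, which proves (11).

Thus each step multiplies $1-\rho$ by at most $1-\alpha/M$. The theorem follows from
$$\sum_iG_i|p_i-p_i^*|\le\Big|\sum_iG_ip_i-B\Big|+2B(1-\rho).\qquad∎$$

### H. Proof of Theorem 4

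*Part (i).* We may take $\gamma_n=1$, so that $f_n(z)=(1/z-\zeta_n)^+$. The repeated pair is clearing, since each $b_n$ is unchanged and the optimality conditions of unstrained consumers hold with the same multipliers.

Let $r\ge2$. Suppose that one copy of company $k$ posts prices $(q_i)_{i\in\mathcal I_k}$, with a response that respects its capacities. Put
$$s_0=\min_i\bar p_i,\qquad\delta=\min\{1,\max_{i\in\mathcal I_k}|q_i-\bar p_i|\}.$$
Below, $C$ and $\kappa$ are positive constants that may change from line to line. They, and all lower bounds on $r$, depend only on the original market and its clearing pair.

*Step 1: consumers with $b_n<s_0$.* Suppose that such a consumer exists and that $\min_iq_i<s_0$. If he is still strained, he buys at least $rB_n/s_0$ from the deviator. If not, he buys at least $rE_n$ in total, and hence at least $r(E_n-B_n/s_0)$ from the deviator. Both amounts exceed its total capacity for large $r$. So the lowest price remains $s_0$, he remains strained, and he buys nothing from an offer with $q_i>\bar p_i$.

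*Step 2: consumers with $b_n>s_0$.* Such a consumer is not strained before or after the deviation. Let his multipliers be $(\bar\lambda,\bar\mu)$ and $(\lambda,\mu)$, respectively. Put
$$\bar\varphi(s)=f(\bar\lambda s-\bar\mu),\qquad\varphi(s)=f(\lambda s-\mu),\qquad\Delta=\max\{|\lambda-\bar\lambda|,|\mu-\bar\mu|\},$$
$$a=\sum_{i\in\mathcal I_k}\big[q_i\varphi(q_i)-\bar p_i\varphi(\bar p_i)\big],\qquad e=\sum_{i\in\mathcal I_k}\big[\varphi(q_i)-\varphi(\bar p_i)\big].$$
Let $r\bar\sigma$ and $r\sigma$ be his purchases in excess of his need before and after the deviation, so that $\bar\mu\bar\sigma=\mu\sigma=0$. For $i\in\mathcal I$, let
$$x_i=\varphi(\bar p_i)-\bar\varphi(\bar p_i),\qquad h_i=(\lambda-\bar\lambda)\bar p_i-(\mu-\bar\mu).$$
His budget and energy balances give
$$\sum_i\bar p_ix_i=-a/r,\qquad\sum_ix_i=\sigma-\bar\sigma-e/r .$$
Since $f$ is nonincreasing, $x_ih_i\le0$. Also $(\mu-\bar\mu)(\sigma-\bar\sigma)\le-\mu\bar\sigma$. Expanding $-\sum_ix_ih_i$ therefore yields
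$$\sum_i|x_ih_i|+\mu\bar\sigma\le\Delta\,(|a|+|e|)/r.\tag{12}$$

For an offer that he buys at $\bar p$, we have $|x_i|\ge\kappa\min\{1,|h_i|\}$, because $f$ is monotone and has nonzero derivative at $\bar\lambda\bar p_i-\bar\mu$. There are two cases.

- If $\bar\sigma=0$, he buys at two different prices, since otherwise he would buy $B_n/s_0>E_n$. One of these two offers has $|h_i|\ge\kappa\Delta$.
- If $\bar\sigma>0$, then $\bar\mu=0$, and any purchased offer has $\max\{|h_i|,\mu\}\ge\kappa\Delta$.

In both cases the left side of (12) is at least $\kappa\Delta\min\{1,\Delta\}$. Hence
$$\min\{1,\Delta\}\le C(|a|+|e|)/r.\tag{13}$$

At least $r-1$ copies of each offer keep their price, so $\bar p_i\varphi(\bar p_i)\le2B_n$. The capacities give $\varphi(q_i)\le G_i$. With Lemma 1(b), we get $q_i\varphi(q_i)\le\max\{\bar p_iG_i,2B_n\}$. Thus $|a|+|e|\le C$, and (13) gives $\Delta\le C/r$ for large $r$. In particular, $\lambda$ and $\mu$ are bounded.

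Between $q_i$ and $\bar p_i$ we have $\varphi\le C$, so $z=\lambda s-\mu\ge\kappa$. The slopes of $\varphi(s)$ and $s\varphi(s)$ there are at most $\lambda/z^2$ and $\mu/z^2+\zeta$ in absolute value. Together with the previous bound, this gives $|a|+|e|\le C\delta$. Then (13) improves to $\Delta\le C\delta/r$.

Finally, $s\varphi(s)=\big((\lambda-\mu/s)^{-1}-\zeta s\big)^+$ and $\bar\lambda-\bar\mu/s_0>0$. It follows that, for large $r$,
$$|s\varphi(s)-s\bar\varphi(s)|\le C\delta/r\quad\text{for all } s\ge s_0.\tag{14}$$

*Step 3: revenue.* Let $F(s)=\sum_{n:\,b_n>s_0}s\bar\varphi_n(s)$. Then $F(\bar p_i)\le\bar p_iG_i$, and $F$ decreases at rate at least $\min_n\zeta_n$ while positive. By Step 1 and (14), an offer with $q_i>\bar p_i$ earns at most
$$F(q_i)+C\delta/r\le\bar p_iG_i-\kappa\min\{1,q_i-\bar p_i\}+C\delta/r .$$
An offer with $q_i\le\bar p_i$ earns at most $\bar p_iG_i-G_i|q_i-\bar p_i|$. The deviator's revenue thus changes by at most $(C/r-\kappa)\delta$, which is nonpositive for large $r$.

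*Part (ii).* A clearing pair always exists by Lemma 3. Fix $n$ and a nonempty set $J\subseteq\mathcal I$. Let $W$ be the set of positive triples $(p,E,G)$ such that $J$ is the set of cheapest offers, $\min_ip_i=B_n/E_n$, and some response to $p$ has aggregate demand $G$. The optimality conditions for (1) can be written as polynomial equations and inequalities, so $W$ is semialgebraic.

We use two standard facts [14]. A projection of a semialgebraic set is semialgebraic and has no larger dimension. The dimension of a semialgebraic set is at most that of its projection plus the largest dimension of a fiber.

In $W$, the prices range over a set of dimension at most $M-|J|+1$. They determine $E_n$, which leaves $N-1$ other needs. Given $(p,E)$, the vector $G$ is determined up to the division of the strained consumers' fixed total purchase among $J$. This fiber has dimension at most $|J|-1$. Hence $\dim W\le M+N-1$, and the projection of $W$ onto $(E,G)\in\mathbb R^{N+M}$ is null. Outside the finite union of these null sets, every clearing pair satisfies the hypothesis of (i). ∎

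### I. Proof of Theorem 5

The objective (7) is continuous, strictly concave and strictly increasing. The response is therefore unique, is continuous in $p$, and exhausts the budget.

The function $X\mapsto-\psi((E-X)^+)$ is finite, concave and nondecreasing on $\mathbb R$, and is constant for $X\ge E$. It thus has a supergradient $\mu\ge0$ at $X=\sum_id_i$ such that the response maximizes $u(d)+\mu\sum_id_i$ over the budget set. Moreover, $\mu=0$ if $\sum_id_i>E$.

All conclusions of Lemma 1 now hold at every price vector, with no consumer regarded as strained. Also, a relaxed demand that meets the need maximizes (7). The proofs of Lemmas 2–4 and Theorem 1 use no other property of the responses. ∎
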